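\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{\Alph{auxlemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}

\title{Distributed Harmonic-Release Feedback for Almost-Global Hole Elimination in Connected Planar Robot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ second-order agents with hard cores and sensing disks in the obstacle-free plane, and ask whether feedback can be guaranteed to remove all coverage holes without a collision or a loss of connectivity. We give a $C^2$ static feedback that releases each edge in proportion to its harmonic content. It uses one designated agent, a common direction, uncapped forces, and a weight exponent of order $N^8$. It is evaluated by neighbor exchanges and network-wide sums. We assume positive damping and a repulsion range smaller than the sensing diameter. Then every safe connected initial state remains safe and connected, and for an open set of such states of full measure, all holes disappear in finite time and never return. Holes may disappear by opening to the exterior: the limit is a chain, whose covered area can be made arbitrarily close to the maximum. A centralized modification ends instead in any prescribed open set of safe connected formations. The time required cannot be bounded uniformly once a tight ring of $N$ agents encloses a hole. Under any continuous collision-free controller, at every time, some member of a fixed compact family of initial states is then either disconnected or a ring around a hole. If continuity is dropped, any two safe connected formations are joined, up to translation, by a safe connected motion of duration $O(N^5)$ at unit speed.
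\end{abstract}

\section{Introduction}
\label{sec:intro}

Flocks and schools stay together and avoid collisions although each animal reacts only to its neighbors, and robot swarms are designed in the same spirit \cite{reynolds,olfati}. When the robots carry sensors, a third requirement appears. The union of the sensing disks should have no \emph{holes}, that is, no enclosed uncovered regions. Holes can be detected from the homology of a complex built on the robots \cite{desilva}, also by distributed computation \cite{tahbaz}. Guaranteeing their removal is harder, since the hard cores and the communication links may jam against each other.

Controllers for hole repair include motion toward cycles that surround holes \cite{derenick} and descent on the spectrum of a weighted Laplacian \cite{yadokoro}. Our starting point is the harmonic-covariance feedback of Liu and Bhattacharya \cite{liu}, which pulls along edges that carry harmonic flow. They prove well-posedness and construct lower bounds converging to the cumulative hole area, but leave undecided whether that area is finite. In connectivity control, Zavlanos and Pappas \cite{zavlanos} introduced a barrier based on a Laplacian determinant. Navigation functions \cite{koditschek} give convergence to a formation under connectivity constraints when the initial graph already contains the desired one \cite{kan}. Holding a spanning tree fixed is problematic, because planar tree linkages can lock \cite{biedl}. For robots on a lattice, both hole elimination \cite{cannon} and connected reconfiguration \cite{dumitrescu,fekete} are known. We know of no earlier feedback with an almost-global hole-removal guarantee for connected hard disks in the continuous plane.

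This paper makes three contributions, all for the obstacle-free model of \cite{liu}.
\begin{itemize}
\item A distributed feedback that \emph{releases} harmonic edges. It keeps every safe connected swarm safe and connected, and from almost every such initial state it removes all holes in finite time, permanently (Theorem~\ref{thm:main}). Nothing is assumed about how holes evolve. The law needs a designated agent, a common direction, uncapped forces, and the parameter conditions of Section~\ref{sec:assumptions}. It may remove a hole by opening it, and it ends in a chain.
\item An obstruction that applies to all continuous collision-free controllers, including that of \cite{liu} and ours. Once a tight ring of the agents encloses a hole, no such controller makes the swarm connected and hole-free by a common deadline, even on one compact family of initial states (Theorem~\ref{thm:ring}).
\item A centralized motion of duration $O(N^5)$ between any two safe connected formations, up to translation, for every link range exceeding the hard distance (Theorem~\ref{thm:plan}). Consequently a centralized static feedback can replace the chain by any open set of such formations (Corollary~\ref{cor:target}).
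\end{itemize}

Several ingredients are borrowed. The determinant barrier comes from \cite{zavlanos}, and its derivatives are the transfer currents of random spanning trees \cite{burton}. Exchanging spanning trees when a cycle of disks forms appears in \cite{kenyon}. Equilibrium stresses are used for linkages and hard disks in \cite{connelly,baryshnikov}, and the directions between disks are used to detect topological obstructions in \cite{alpert}. The main new step is to show that a sufficiently sharp determinant barrier, combined with repulsion and a constant load, has no jammed local minimum.

Section~\ref{sec:problem} recalls the model and Section~\ref{sec:controller} defines the controller. Section~\ref{sec:analysis} proves hole elimination, Section~\ref{sec:time} treats elimination time and other target formations, and Section~\ref{sec:example} gives an example. Appendix~\ref{app:constructions} contains two geometric constructions, and Appendix~\ref{app:proofs} contains the remaining proofs.

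\section{Problem Formulation and Sensing Model}
\label{sec:problem}

There are $N\ge3$ agents with positions $q_i\in\R^2$ and velocities $v_i\in\R^2$, stacked as $q,v\in\R^{2N}$. For a pair $e=\{i,j\}$ we write $\ell_e=\ell_{ij}=\|q_i-q_j\|$.

\subsection{Sensing, holes, and admissible configurations}

Let $A(q)$ be the union of the open disks of radius $r_s$ about the agents. A \emph{hole} is a bounded component of $\R^2\setminus A(q)$. The \emph{sensing graph} has an edge $e$ whenever $\ell_e<2r_s$. It is the $1$-skeleton of the \v{C}ech complex of the disks, whose first Betti number counts the holes. In particular, there are no holes when the sensing graph is a tree. As in \cite{liu}, $h(q)$ denotes the total hole area divided by $(8Nr_s)^2$. This is a bounded function, and the cumulative cost of a trajectory is
\[
C=\int_0^\infty h(q(t))\,\mathrm dt .
\]

Fix a hard distance $a\in(0,2r_s)$. A configuration is \emph{safe} if all pairwise distances exceed $a$. It is \emph{admissible} if it is safe and its sensing graph is connected. The admissible configurations form an open set $\Q$, and $\Q_0$ denotes those with centroid at the origin. Without connectivity the problem would be empty, since dispersing the agents removes every hole.

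The cost $h$ does not distinguish a hole that shrinks away from one that opens to the exterior, and we allow both. A result for all $a<2r_s$ has to allow opening. Indeed, if $a\ge\sqrt3\,r_s$, no three sensing disks have a common point, so the number of holes can fall only through the loss of an edge.

\subsection{Agents and dynamics}

The agents follow the dynamics of \cite{liu},
\begin{equation}
\dot q=v,\qquad \dot v=-\nabla U(q)-D(q)v+u(q).
\label{eq:dynamics}
\end{equation}
The damping matrix is symmetric, with
\[
v^\top D(q)v=\alpha\sum_{i<j}a_{ij}(q)^2\|v_i-v_j\|^2 ,
\]
where $a_{ij}$ is a smooth function of $\ell_{ij}$ that is positive exactly when $\ell_{ij}<2r_s$. The repulsive potential is $U=\sum_{i<j}\varphi(\ell_{ij})$, where
\[
\varphi(\ell)=\frac g2\,\frac{\rho^4}{\tau_U^2+\rho^2},
\qquad \rho=\frac{(b-\ell)_+}{\ell-a},
\]
with $b>a$ and $g,\tau_U>0$. The function $\varphi$ is $C^3$, is nonincreasing, and vanishes on $[b,\infty)$. It has a double pole at $a$, where $|\varphi'|$ and $|\varphi''|$ have orders $(\ell-a)^{-3}$ and $(\ell-a)^{-4}$. Hence
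\begin{equation}
|\varphi''|\lesssim1+|\varphi'|^{4/3}.
\label{eq:phi}
\end{equation}
Here and below, $\lesssim$ hides a constant that depends only on $a,b,r_s,g,\tau_U$ and the gains $\varepsilon,\kappa,\gamma$ introduced next. The constant never depends on $N$, the state, or the exponent $m$. By a packing argument, an admissible configuration has $\lesssim N$ edges. Its diameter is at most $2r_sN$.

\section{Controller Design}
\label{sec:controller}

\subsection{The harmonic-release force}

Fix a width $\varepsilon>0$ and an integer $m\ge4$. With $x=(\ell-2r_s+\varepsilon)_+/\varepsilon$, define
\[
w(\ell)=(1-x^4)_+^{\,m},\qquad \psi(\ell)=-\log(1-x^4),
\]
the latter for $\ell<2r_s$, where $w=e^{-m\psi}$. Both functions are $C^3$. The derivative $\psi'$ vanishes up to $2r_s-\varepsilon$ and then increases strictly to infinity. From $\psi''=(\psi')^2+12x^2/(\varepsilon^2(1-x^4))$ we obtain
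\begin{equation}
0\le\psi''\lesssim1+(\psi')^2 .
\label{eq:psi}
\end{equation}
A subscript $e$ means evaluation at $\ell_e$, and sums over $e$ run over the edges of the sensing graph.

Let $B_1$ be the oriented incidence matrix of that graph, and put $D_1=B_1\operatorname{diag}(\sqrt{w_e})$. Let $\Pi$ be the orthogonal projector onto $\ker D_1$, the space of harmonic edge flows of the weighted graph. Unlike \cite{liu}, we do not use triangles. Set
\[
p_e=1-\Pi_{ee}.
\]
Choose gains $\kappa,\gamma>0$ and a unit vector $n\in\R^2$, and designate agent~$1$. The \emph{harmonic-release feedback} is
\begin{equation}
u_i=\kappa\sum_{e=\{i,j\}}p_e\,\psi'_e\,\frac{q_j-q_i}{\ell_e}
+\gamma\,(1-N\delta_{i1})\,n ,
\label{eq:law}
\end{equation}
where $\delta_{i1}$ is the Kronecker symbol. The first term treats each nearly broken edge as a cable, weakened by its harmonic content. The second lets the swarm hang from agent~$1$ under a constant load. The forces sum to zero.

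\begin{lemma}
\label{lem:cycle}
For $q\in\Q$ we have $0\le p_e\le1$ and $\sum_ep_e=N-1$. If $e$ is a longest edge of some cycle of the sensing graph, then $\Pi_{ee}\ge1/N$.
\end{lemma}

The feedback has a potential. Let $L$ be the weighted Laplacian $D_1D_1^\top$ with its first row and column deleted, and define
\begin{equation}
V(q)=U(q)-\frac{\kappa}{m}\log\det L-\gamma\sum_in^\top(q_i-q_1).
\label{eq:V}
\end{equation}
The net tension of an edge is $\sigma_e=\varphi'_e+\kappa p_e\psi'_e$. For a displacement $\xi\in\R^{2N}$ and $e=\{i,j\}$, let $\xi_e^\parallel$ and $\xi_e^\perp$ be the components of $\xi_j-\xi_i$ along and across $q_j-q_i$.

\begin{lemma}
\label{lem:variation}
Let $b<2r_s$. Then $V$ is $C^3$ on $\Q$, the feedback satisfies $-\nabla U+u=-\nabla V$, and
\begin{align}
\xi^\top\nabla V&=\sum_e\sigma_e\xi_e^\parallel-\gamma\sum_in^\top(\xi_i-\xi_1),
\label{eq:first}\\
\xi^\top\nabla^2V\xi&=\sum_e\Big[(\varphi''_e+\kappa p_e\psi''_e)(\xi_e^\parallel)^2
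+\frac{\sigma_e}{\ell_e}(\xi_e^\perp)^2\Big]\notag\\
&\quad-\frac{\kappa m}{2}\sum_{e,e'}\Pi_{ee'}^2
\big(\psi'_e\xi_e^\parallel-\psi'_{e'}\xi_{e'}^\parallel\big)^2 .
\label{eq:second}
\end{align}
\end{lemma}

The last term of \eqref{eq:second} is never positive, and it carries the factor $m$. It makes tension on a cycle unstable: an edge that lengthens sheds its load and lengthens further.

\subsection{Distributed realization of harmonic-release forces}

Let $\Gamma$ be $L^{-1}$, padded with a zero first row and column. The proof of Lemma~\ref{lem:variation} shows that
\[
p_{ij}=w_{ij}\,(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}).
\]
The inverse is a polynomial in $L$. Starting from $X_1=I$, the Faddeev--LeVerrier recursion
\[
c_k=\operatorname{tr}(LX_k)/k,\qquad X_{k+1}=LX_k-c_kI
\]
gives $L^{-1}=X_{N-1}/c_{N-1}$. If agent $i$ stores row $i$ of $X_k$, it obtains row $i$ of $LX_k$ from its neighbors. Thus \eqref{eq:law} is evaluated exactly by $N$ rounds of neighbor exchange and $N-1$ network-wide sums. These sums take the place of the network-wide maximum in \cite{liu}. We treat communication as instantaneous and arithmetic as exact.

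\section{Well-Posedness and Elimination of Holes}
\label{sec:analysis}

Two questions about the closed loop remain.
\begin{enumerate}[noitemsep]
\item Does an admissible swarm stay admissible?
\item Do its holes disappear?
\end{enumerate}
Section~\ref{sec:wellposed} settles the first for every initial state. Sections~\ref{sec:landscape} and~\ref{sec:closure} settle the second for almost every initial state.

\subsection{Assumptions}
\label{sec:assumptions}

The assumptions concern only the parameters.
\begin{enumerate}[label=A\arabic*]
\item The model has $\alpha>0$ and $a<b<2r_s$.
\item The width satisfies $\varepsilon\le\min\{2r_s-b,\;r_s/2\}$.
\item The exponent satisfies $m\ge\Lambda N^8$. The constant $\Lambda\ge1$, fixed in Section~\ref{sec:landscape}, depends only on $a,b,r_s,g,\tau_U,\varepsilon,\kappa,\gamma$.
\end{enumerate}
Under A1, the designer can always meet A2 and A3.

\subsection{Well-posedness}
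\label{sec:wellposed}

The centroid moves at constant velocity and does not affect the relative motion. We therefore use \emph{centered} coordinates, in which $\sum_iq_i=\sum_iv_i=0$.

\begin{proposition}
\label{prop:wellposed}
Assume A1. The sublevel sets of $V$ in $\Q_0$ are compact. For every initial state in $\Q\times\R^{2N}$, the closed loop \eqref{eq:dynamics}, \eqref{eq:law} has a unique solution on $[0,\infty)$. It remains admissible, and the forces along it are bounded.
\end{proposition}

\begin{proof}
By the matrix-tree theorem, $\det L$ is the sum over spanning trees of the product of their weights. So $\det L\le N^{N-2}$, and $\det L>0$ exactly when the sensing graph is connected. Each of the three terms of \eqref{eq:V} is thus bounded below on $\Q$, and on a sublevel set each is also bounded above. There the pairwise distances stay away from $a$, and $\det L$ stays away from zero. As $\Q_0$ is bounded, the sublevel set is compact.

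The vector field is $C^1$, and the energy $\|v\|^2/2+V(q)$ has derivative $-v^\top D(q)v\le0$. The centered state therefore stays in a compact subset of the domain, which gives the remaining claims.
\end{proof}

\subsection{Classification of the stable equilibria}
\label{sec:landscape}

For $1\le k<N$, let $\ell_k^*\in(2r_s-\varepsilon,2r_s)$ be the solution of $\kappa\psi'(\ell_k^*)=\gamma(N-k)$. A \emph{hanging chain} is a configuration with
\[
q_{i_{k+1}}-q_{i_k}=\ell_k^*\,n\qquad(1\le k<N)
\]
for some ordering $i_1=1,i_2,\dots,i_N$ of the agents. There are $(N-1)!$ hanging chains in $\Q_0$, and they differ only by labels.

\subsubsection{Outline of the classification}

Fix $q\in\Q$ with $\nabla V(q)=0$ and $\nabla^2V(q)\succeq0$. We show that $q$ is a hanging chain. The trace of the Hessian first shows that the edges carrying appreciable tension are bridges between clusters of nearby agents. A cluster must then transmit the load through compression, and rotating it lowers $V$. Hence every cluster is a single agent, and the resulting tree has no room to branch.

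We use force balance in the following form. Let $S$ be a set of agents with $1\notin S$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $t_e$ be the unit vector along $e\in\partial S$ pointing into $S$. Translating $S$ in \eqref{eq:first} gives
\begin{equation}
\sum_{e\in\partial S}\sigma_et_e=\gamma|S|\,n .
\label{eq:cut}
\end{equation}

\subsubsection{Bounding the tension on cycles}

Put
\[
M=\sum_ep_e(\psi'_e)^2,\qquad \Delta=\sum_ep_e\Pi_{ee}(\psi'_e)^2 .
\]
Taking $\xi=q$ in \eqref{eq:first} gives $\sum_e\sigma_e\ell_e\ge-2r_s\gamma N^2$. By Lemma~\ref{lem:cycle} and Cauchy--Schwarz, $\sum_ep_e\psi'_e\le\sqrt{NM}$. Since $\varphi'\le0$, it follows that
\[
a\sum_e|\varphi'_e|\le2r_s\kappa\sqrt{NM}+2r_s\gamma N^2 .
\]
Then \eqref{eq:phi} and $(NM)^{2/3}\le N^2+M$ yield
\begin{equation}
\sum_e|\varphi''_e|\lesssim N+\Big(\sum_e|\varphi'_e|\Big)^{4/3}\lesssim N^3+M .
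\label{eq:stiff}
\end{equation}

Now sum \eqref{eq:second} over an orthonormal basis of $\R^{2N}$. Each of $(\xi_e^\parallel)^2$ and $(\xi_e^\perp)^2$ sums to $2$, and the square in the last term sums to $\|\psi'_e\nabla\ell_e-\psi'_{e'}\nabla\ell_{e'}\|^2$. If $e\ne e'$, each of the two edges has an end that is not on the other, so this is at least $(\psi'_e)^2+(\psi'_{e'})^2$. Moreover, $\Pi^2=\Pi$ gives $\sum_{e'\ne e}\Pi_{ee'}^2=p_e\Pi_{ee}$. The trace is nonnegative, so
\[
\kappa m\Delta\le2\sum_e\Big(\varphi''_e+\kappa p_e\psi''_e+\frac{\kappa p_e\psi'_e}{a}\Big).
\]
With \eqref{eq:psi} and \eqref{eq:stiff}, this gives
\begin{equation}
m\Delta\lesssim N^3+M .
\label{eq:trace}
\end{equation}

\subsubsection{Identifying the load-bearing edges}

Let $\theta=a\gamma/(8\kappa r_sN)$. Call an edge
\begin{itemize}
\item \emph{short} if $\psi'_e\le\theta$;
\item \emph{taut} if $\psi'_e>\theta$ and $\Pi_{ee}<1/N$;
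\item \emph{released} if $\psi'_e>\theta$ and $\Pi_{ee}\ge1/N$.
\end{itemize}
Taut and released edges are longer than all short edges. By A2 they are also longer than $b$, so they feel no repulsion. Let $\eta$ be the total tension of the released edges. The definition of $\Delta$ and Cauchy--Schwarz give
\begin{equation}
\sum_{e\text{ released}}p_e(\psi'_e)^2\le N\Delta,\qquad \eta\le\kappa N\sqrt\Delta .
\label{eq:released}
\end{equation}

Let $\G$ be the graph of short and taut edges. No taut edge lies on a cycle of $\G$, since a longest edge of that cycle would be taut, contrary to Lemma~\ref{lem:cycle}. In particular, there are fewer than $N$ taut edges. Deleting a taut edge $e$ from $\G$ puts its ends in different components. Let $S$ be one of these that avoids agent~$1$. All edges of $\partial S$ other than $e$ are released, so \eqref{eq:cut} gives
\begin{equation}
\big\|\sigma_et_e-\gamma|S|\,n\big\|\le\eta .
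\label{eq:taut}
\end{equation}
A taut edge has $p_e\ge1/2$, and therefore
\[
p_e(\psi'_e)^2=\frac{\sigma_e^2}{\kappa^2p_e}\lesssim N^2(1+\Delta).
\]
Adding the contributions of the three classes, we obtain
\[
M\lesssim N\theta^2+N^3(1+\Delta)+N\Delta\lesssim N^3(1+\Delta).
\]
Now \eqref{eq:trace} reads $m\Delta\lesssim N^3(1+\Delta)$. If $\Lambda$ is large enough, A3 lets us absorb the term $N^3\Delta$ on the left, and
\begin{equation}
\Delta\lesssim\frac1{\Lambda N^5},\qquad \eta\le\frac\gamma4 .
\label{eq:small}
\end{equation}
It follows that $\G$ is connected. Otherwise \eqref{eq:cut}, applied to a component that avoids agent~$1$, would give $\gamma\le\eta$.

\subsubsection{Rotating a cluster}

Suppose that a short edge exists. Let $\K$ be its component in the graph of short edges, and let $E_\K$ be the set of short edges in $\K$. Since $\G$ is connected and its taut edges are bridges, each component of $\G-E_\K$ contains exactly one agent of $\K$. Write $f(i)$ for the agent of $\K$ in the component of $i$.

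Choose $k\in\K$ with $k\ne f(1)$, and apply \eqref{eq:cut} to $S=f^{-1}(k)$. Every edge of $\partial S$ is released or lies in $E_\K$. Hence
\[
\sum_{e\in E_\K}|\sigma_e|\ge\gamma-\eta\ge\frac{3\gamma}4 .
\]
The positive parts of these tensions sum to at most $\kappa\theta N=a\gamma/(8r_s)\le\gamma/4$. The negative parts therefore sum to at least $\gamma/2$, and
\begin{equation}
\sum_{e\in E_\K}\sigma_e\ell_e\le2r_s\frac{a\gamma}{8r_s}-a\frac\gamma2=-\frac{a\gamma}4 .
\label{eq:compress}
\end{equation}

Let $J$ be rotation by a right angle, and set $\xi_i=Jq_{f(i)}$. This displacement rotates $\K$ and translates each branch attached to it. On $E_\K$ we have $\xi_e^\parallel=0$ and $|\xi_e^\perp|=\ell_e$. On the other edges of $\G$ we have $\xi_j=\xi_i$. On a released edge, $\|\xi_j-\xi_i\|\le2r_sN$, and \eqref{eq:psi} together with $\psi'_e>\theta$ gives $\psi''_e+\psi'_e/a\lesssim N^2(\psi'_e)^2$. By \eqref{eq:released} and \eqref{eq:small}, the released edges contribute $\lesssim N^5\Delta\lesssim1/\Lambda$ to the first sum in \eqref{eq:second}. Dropping the last term of \eqref{eq:second} and using \eqref{eq:compress}, we find
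\[
\xi^\top\nabla^2V\xi\le-\frac{a\gamma}4+O(1/\Lambda).
\]
We fix $\Lambda$ so that \eqref{eq:small} holds and this bound is negative. That contradicts $\nabla^2V\succeq0$, so there are no short edges.

\subsubsection{Excluding branches}

Now $\G$ is a spanning tree of taut edges. Root it at agent~$1$. By \eqref{eq:taut} and \eqref{eq:small}, each edge, directed from parent to child, makes an angle of at most $\arcsin(1/4)<15^\circ$ with $n$. Suppose that $i$ has two children $j,k$, with $\ell_{ij}\le\ell_{ik}$. The angle at $i$ is below $30^\circ$, so $\ell_{jk}<\ell_{ik}$. The taut edge $\{i,k\}$ is then a longest edge of a $3$-cycle of the sensing graph, contrary to Lemma~\ref{lem:cycle}.

Hence $\G$ is a path starting at agent~$1$. By A2, two agents that are not consecutive on it are separated along $n$ by more than $2(2r_s-\varepsilon)\cos15^\circ>2r_s$. The path is thus the whole sensing graph, so $\Pi=0$ and $\eta=0$. Equation \eqref{eq:taut} now says that $q$ is a hanging chain.

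Conversely, the sensing graph of a hanging chain is a path with tensions $\gamma(N-k)>0$. There \eqref{eq:first} vanishes, and \eqref{eq:second} is positive unless $\xi$ is a translation. We have proved the following.

\begin{proposition}
\label{prop:landscape}
Under A1--A3, the hanging chains are nondegenerate local minima of $V$ on $\Q_0$. At every other critical point, $\nabla^2V$ has a negative eigenvalue.
\end{proposition}

\subsection{Elimination of holes in finite time}
\label{sec:closure}

\begin{theorem}
\label{thm:main}
Assume A1--A3. Under the feedback \eqref{eq:law}, every initial state in $\Q\times\R^{2N}$ remains safe and connected for all time. For all initial states in an open subset of full measure, the centered configuration converges to a hanging chain, and there is a finite time after which
\begin{enumerate}[label=(\roman*),noitemsep]
\item the swarm has no holes;
\item the covered area is at least $N\pi(r_s-\varepsilon/2)^2$.
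\end{enumerate}
In particular, $C<\infty$ for these initial states.
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:wellposed}. The functions $U$ and $\det L$ are semialgebraic, and $\det L$ is continuous and positive on $\Q$. So $V$ is subanalytic on each closed ball in $\Q_0$. Such a $C^1$ function satisfies the \L{}ojasiewicz inequality \cite[Thm.~3.1]{bolte}: for each critical point $\bar q$ there are $\nu\in(0,1)$ and $c>0$ such that
\begin{equation}
|V(q)-V(\bar q)|^{\nu}\le c\,\|\nabla V(q)\|\quad\text{near }\bar q .
\label{eq:loj}
\end{equation}
By Lemma~\ref{lem:converge} in Appendix~\ref{app:proofs}, almost every centered trajectory converges to a critical point with positive semidefinite Hessian. By Proposition~\ref{prop:landscape}, that point is a hanging chain.

A hanging chain at rest is an isolated equilibrium and a strict local minimum of the energy. It is therefore asymptotically stable, and its basin is open. In a neighborhood of the chain, the sensing graph is a path and all pairwise distances exceed $2r_s-\varepsilon$. The first property gives (i). The second makes the disks of radius $r_s-\varepsilon/2$ about the agents disjoint, which gives (ii). Finally, $h(q(t))$ is bounded and eventually zero.
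\end{proof}

No configuration covers more area than $N\pi r_s^2$, so (ii) is nearly optimal for small $\varepsilon$. During the transient, holes are free to appear, split, and merge.

\section{Elimination Time and Other Formations}
\label{sec:time}

\subsection{An obstruction for continuous controllers}

Theorem~\ref{thm:main} gives no deadline, and we now show that no continuous design can give one. Fix $s\in(a,2r_s)$ and let
\[
\mathcal D_s=\Big\{q:\ q_1=0,\ \min_{j\le k}\|q_{k+1}-q_j\|=s\ \ (1\le k<N)\Big\}.
\]
These are the swarms deployed one agent at a time, each at distance $s$ from the set already in place. They form a compact subset of $\Q$. Let
\[
R_N=\frac{a}{2\sin(\pi/N)}
\]
be the radius of a regular ring with side $a$.

\begin{theorem}
\label{thm:ring}
Suppose that $R_N>r_s$, and fix $T\ge0$. Let $q(t;q^0)$ be continuous on $[0,T]\times\mathcal D_s$ and always safe, with $q(0;q^0)=q^0$. Then for some $q^0\in\mathcal D_s$, the agents of $q(T;q^0)$ lie on one circle, and either the sensing graph is disconnected or there is a hole containing a disk of radius $R_N-r_s$.
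\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Describe a configuration, up to translation, by the vectors $z_k=q_{k+1}-q_k$ for $1\le k<N$. Appendix~\ref{app:ring} constructs a continuous map $\Theta:(a,\infty)^{N-1}\to\R^{N-1}$ such that every configuration with
\begin{equation}
\frac{z_k}{|z_k|}=e^{\mathrm i\Theta_k(|z_1|,\dots,|z_{N-1}|)}\qquad(1\le k<N)
\label{eq:ringrule}
\end{equation}
has the stated form. It remains to achieve \eqref{eq:ringrule} at time $T$.

Put $\mu_k(z)=\min_{j\le k}|q_{k+1}-q_j|$, so that $\mathcal D_s$ is the subset of $\mathbb C^{N-1}$ where all $\mu_k$ equal $s$. Every agent lies within $N\max_j\mu_j$ of agent~$1$. Hence
\begin{equation}
\mu_k\le|z_k|\le2N\max_j\mu_j .
\label{eq:proper}
\end{equation}
For initial data $z\in\mathcal D_s$, safety keeps $z_k(t)$ nonzero. The net real angle $\chi_k(z)$ through which it turns during $[0,T]$ is therefore continuous in $z$. Define
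\[
\vartheta_k(z)=\chi_k(z)-\Theta_k\big(|z_1(T)|,\dots,|z_{N-1}(T)|\big),
\]
and extend $\vartheta_k$ continuously to $\mathbb C^{N-1}$ by Tietze's theorem. For $0\le\lambda\le1$, define $\Xi^\lambda:\mathbb C^{N-1}\to\mathbb C^{N-1}$ by
\[
\Xi^\lambda_k(z)=\big(\lambda\mu_k+(1-\lambda)|z_k|\big)\,e^{\mathrm i\lambda\vartheta_k}\frac{z_k}{|z_k|},
\]
with value zero when $z_k=0$. We have $\mu_k\le|\Xi_k^\lambda|\le|z_k|$. The upper bound makes this homotopy continuous. The lower bound and \eqref{eq:proper} show that it avoids the point $(s,\dots,s)$ on a large sphere. Since $\Xi^0$ is the identity, homotopy invariance of the Brouwer degree gives a $z$ with $\Xi^1(z)=(s,\dots,s)$.

Comparing moduli shows that $z\in\mathcal D_s$, and comparing arguments shows that $z_k/|z_k|=e^{-\mathrm i\vartheta_k}$. The direction of $z_k(T)$ is then $e^{\mathrm i(\chi_k-\vartheta_k)}$, which is \eqref{eq:ringrule}.
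\end{proof}

The theorem covers every collision-free closed loop, started at rest, whose solutions depend continuously on the initial positions. The controller may be centralized or time-varying, and it may use labels, memory, or a fixed random seed. If it preserves connectivity, then at every time $T$,
\[
\sup_{q^0\in\mathcal D_s}h\big(q(T;q^0)\big)\ge\frac{\pi(R_N-r_s)^2}{(8Nr_s)^2},
\]
and the right side tends to $a^2/(256\pi r_s^2)>0$ as $N\to\infty$. The hole of such a ring survives small perturbations. So when $R_N>r_s$, the finite times in Theorem~\ref{thm:main} are unbounded on every neighborhood of $\mathcal D_s\times\{0\}$.

\subsection{Motions of polynomial duration}

The obstruction is due to continuity alone. Define the \emph{duration} of a path as $\int\max_i\|\dot q_i\|\,\mathrm dt$, the time it takes at unit top speed.

\begin{theorem}
\label{thm:plan}
Let $0<a<2r_s$. For any $q,q'\in\Q$ there is a piecewise smooth path in $\Q$ from $q$ to a translate of $q'$ of duration $O(N^5)$. The implied constant depends only on $a$ and $r_s$.
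\end{theorem}

Appendix~\ref{app:plan} builds the path from finite versions of the cluster rotation in Section~\ref{sec:landscape}. Thus no connected swarm is locked, however small the gap between the hard distance and the link range. This also frees us from the chain as the final shape.

\begin{corollary}
\label{cor:target}
Assume A1, and let $\mathcal O\subset\Q_0$ be open and nonempty. There is a centralized $C^2$ static feedback under which every initial state in $\Q\times\R^{2N}$ remains admissible, and almost every centered trajectory converges to a point of $\mathcal O$.
\end{corollary}

\begin{proof}
Choose $\varepsilon$ and $m$ to satisfy A2 and A3. By Theorem~\ref{thm:plan}, $\Q_0$ is connected. On a connected manifold of dimension at least two, a diffeomorphism can carry any finite list of distinct points to any other of the same length \cite{michor}. Choose a diffeomorphism $\Phi$ of $\Q_0$ that carries all hanging chains into $\mathcal O$. As in \cite{koditschek}, put $W=V\circ\Phi^{-1}$. Extend $W$ by translation invariance and use $u=\nabla U-\nabla W$. Compactness of sublevel sets, the inequality \eqref{eq:loj}, and the signature of the Hessian at critical points all pass from $V$ to $W$. Lemma~\ref{lem:converge} and Proposition~\ref{prop:landscape} give the result.
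\end{proof}

For example, the admissible formations that cover a given compact region, in the centroid frame, form an open set. Whenever one such cover exists, static feedback reaches one from almost every admissible state.

\section{Worked Example}
\label{sec:example}

We evaluate the results for the parameters of the demonstration in \cite{liu}: $N=60$, $r_s=0.234$, $a=0.18$, $b=0.24$, and $\alpha=1.2$. No simulation is involved.

Assumption A1 holds, and A2 permits $\varepsilon=0.01$. With $m$ as in A3, Theorem~\ref{thm:main} removes all holes from almost every admissible state, and the final swarm covers more than $95\%$ of the largest possible area.

The condition $R_N>r_s$ holds for all $N\ge8$, and $R_{60}-r_s>1.48$. The regularized controller of \cite{liu} is locally Lipschitz and collision-free \cite[Prop.~2]{liu}, so Theorem~\ref{thm:ring} applies to it. For every choice of its gains and every horizon, some deployment in $\mathcal D_s$ is either disconnected at that horizon or has a hole of area greater than $6.9$, about forty sensing disks.

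\section{Conclusion and Future Work}

Under A1--A3, releasing harmonic edges under a constant load leaves a connected hard-core swarm with one stable shape. Holes then disappear in finite time from almost every admissible state. For large swarms, no continuous collision-free controller can meet a uniform deadline while keeping the swarm connected, whereas a discontinuous plan can meet a polynomial one.

The bound $m\ge\Lambda N^8$ is only sufficient, and exponents of that size would be numerically stiff. We do not know whether a bounded exponent works. Other open directions are capped forces, obstacles, a distributed form of Corollary~\ref{cor:target}, and conditions on $a/r_s$ under which holes can be removed without ever opening to the exterior.

\appendices

\section{Constructions}
\label{app:constructions}

\subsection{Construction of $\Theta$}
\label{app:ring}

Given $\ell_1,\dots,\ell_{N-1}>a$, put $\ell_N=\max_{k<N}\ell_k$. We inscribe in a circle the polygon with these $N$ sides. For $R\ge\ell_N/2$, let $\beta_k=2\arcsin(\ell_k/(2R))$. At $R=\ell_N/2$ at least two of these angles equal $\pi$, so their sum exceeds $2\pi$ because $N\ge3$. The sum decreases strictly to zero as $R$ grows. Hence exactly one $R>\ell_N/2$ gives $\sum_{k=1}^N\beta_k=2\pi$, and it depends continuously on the lengths. For this $R$, define
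\[
\Theta_k=\frac\pi2+\beta_1+\dots+\beta_{k-1}+\frac{\beta_k}2 .
\]
A configuration satisfying \eqref{eq:ringrule} is a translate of the one with $q_k=Re^{\mathrm i(\beta_1+\dots+\beta_{k-1})}$. Some $\beta_k$ is at most $2\pi/N$ and has a chord longer than $a$, so $R>R_N$.

Suppose that $\ell_N\ge2r_s$. The largest gap $\beta_N$ occurs at least twice, and two such gaps split the agents into two nonempty groups. Both circular arcs between agents of different groups have angle at least $\beta_N$. Such agents are at distance at least $\ell_N$, so the sensing graph is disconnected.

Suppose instead that $\ell_N<2r_s$. Every side of the polygon is then covered by the disks at its ends. The center lies inside the polygon, because all $\beta_k<\pi$. The concentric disk of radius $R-r_s$ is uncovered, and its component in $\R^2\setminus A(q)$ cannot cross the polygon. That component is a hole.

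\subsection{Construction of the path in Theorem~\ref{thm:plan}}
\label{app:plan}

Write $d=2r_s$ and identify $\R^2$ with $\mathbb C$. Constants in this subsection depend only on $a$ and $d$. We measure progress by
\[
P(q)=\sum_i\operatorname{Re}(q_i-q_1),\qquad |P|\le dN^2\ \text{ on }\Q .
\]
Only $O(N)$ pairwise distances lie in $(a,d)$. We can therefore fix $\delta=c/N$ such that every $q\in\Q$ admits an interval $(t-3\delta,t+3\delta)\subset(a,d)$ containing no pairwise distance. Call a pair \emph{near} if its distance is below $t$ and \emph{far} otherwise. A \emph{group} is a component of the graph of near pairs. If no agent moves by more than $\delta$, then near pairs remain edges and far pairs remain safe.

Let $\mathcal T$ be a Euclidean minimum spanning tree, rooted at agent~$1$. Its edges are shorter than $d$. By Kruskal's algorithm, its near edges form a spanning tree of each group. We repeat the following moves, choosing $t$ and $\mathcal T$ anew each time.

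\emph{Move 1: some group $\K$ has at least two agents.} Let $f(i)$ be the agent of $\K$ closest to $i$ along $\mathcal T$. Put $y_i=q_{f(i)}-q_{f(1)}$ and $\lambda=\delta/(2Nd)\le1$. Two closed half-planes through the origin share a ray, so there is $\zeta\in\mathbb C$ with
\[
|\zeta|=\lambda,\qquad\operatorname{Re}\zeta\ge0,\qquad\operatorname{Re}\Big(\zeta\sum_iy_i\Big)\ge0 .
\]
Move each $q_i$ linearly to $q_i+\zeta y_i$. This does not decrease $P$. Distances within $\K$ never decrease, and they are finally multiplied by $|1+\zeta|\ge\sqrt{1+\lambda^2}\ge1+\lambda^2/3$.

Next choose $k\in\K\setminus\{f(1)\}$ and translate $f^{-1}(k)$ by $a\lambda^2/3$ in the positive real direction. The expansion just gained keeps $\K$ safe, and $P$ increases by at least $a\lambda^2/3\gtrsim N^{-4}$.

Each of the two stages has duration at most $\delta/2$. Every other group, and every edge of $\mathcal T$ not inside $\K$, is only translated. So the motion is safe and all edges of $\mathcal T$ survive.

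\emph{Move 2: all pairs are far, and some edge of $\mathcal T$, directed from parent to child, makes an angle $\beta\in[\pi/12,\pi]$ with the positive real axis.} Rotate this edge about the parent toward that axis by the angle $\delta/d\le1/6$, translating the child and its descendants. The duration is at most $\delta$, and the edges of $\mathcal T$ keep their lengths. So the motion stays in $\Q$. It increases $P$ by at least
\[
a\big(\cos(\beta-\delta/d)-\cos\beta\big)\ge2a\sin^2\frac{\delta}{2d}\gtrsim N^{-2}.
\]

Since $|P|\le dN^2$, the process stops after $O(N^6)$ moves, of total duration $O(N^5)$. All edges of $\mathcal T$ are then within $15^\circ$ of the positive real axis. If $i$ had two children $j,k$ with $\ell_{ij}\le\ell_{ik}$, replacing $\{i,k\}$ by $\{j,k\}$ would shorten $\mathcal T$. So $\mathcal T$ is a path starting at agent~$1$. Interpolate its edge angles linearly to zero and its edge lengths linearly to $s=(a+d)/2$. The edge vectors keep positive inner products with each other, so any sum of consecutive ones is longer than $a$. In duration $O(N)$ we reach a straight chain with spacing $s$.

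It remains to reorder such a chain. To exchange two consecutive agents, take their midpoint as origin and move them along $\pm(s/2)e^{\mathrm i\beta}$ for $0\le\beta\le\pi$. Slide the two remaining parts of the chain along the real axis, with their inner ends at $\pm x(\beta)$, where
\[
x(\beta)=\frac s2|\cos\beta|+s\sqrt{1-\tfrac14\sin^2\beta}.
\]
Each inner end is at distance exactly $s$ from the nearer rotating agent, and $2x(\beta)\ge\sqrt3\,s$. The motion is thus admissible and has duration $O(1)$. Any ordering is reached by $O(N^2)$ exchanges. Straightening $q$, reordering, and then reversing the straightening of $q'$ proves Theorem~\ref{thm:plan}.

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
The $p_e$ are the diagonal entries of the orthogonal projector $I-\Pi$. Its rank is $\operatorname{rank}D_1=N-1$, which gives the first two claims. Given a cycle, let $\omega_{e'}=\pm w_{e'}^{-1/2}$ on its edges, with signs following the cycle, and let $\omega$ vanish elsewhere. Then $D_1\omega=0$, so $\Pi\succeq\omega\omega^\top/\|\omega\|^2$. A longest edge $e$ has the smallest weight, and the cycle has at most $N$ edges. Hence $\Pi_{ee}\ge\omega_e^2/\|\omega\|^2\ge1/N$.
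\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variation}]
The determinant is a polynomial in the $C^3$ weights and is positive on $\Q$, so $V$ is $C^3$. Pairs at distance at least $2r_s$ do not affect its first two derivatives, since $m\ge4$ and $b<2r_s$.

Let $\widehat D$ be $D_1$ without its first row, with columns $\widehat D_e$. Then $\ker\widehat D=\ker D_1$ and $L=\sum_e\widehat D_e\widehat D_e^\top$. Hence $Y=I-\Pi$ has entries $Y_{ee'}=\widehat D_e^\top L^{-1}\widehat D_{e'}$. In the variables $y_e=\log w_e$ we have $\partial L/\partial y_e=\widehat D_e\widehat D_e^\top$, and so
\[
\frac{\partial\log\det L}{\partial y_e}=p_e,\qquad
\frac{\partial^2\log\det L}{\partial y_e\partial y_{e'}}=\delta_{ee'}Y_{ee}-Y_{ee'}^2 .
\]
We have $Y_{ee}=\sum_{e'}Y_{ee'}^2$, and $Y_{ee'}=-\Pi_{ee'}$ for $e\ne e'$. Along the line $q+t\xi$, the second derivative of $\log\det L$ is therefore
\[
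\sum_ep_e\ddot y_e+\frac12\sum_{e,e'}\Pi_{ee'}^2(\dot y_e-\dot y_{e'})^2 .
\]
Substitute $y_e=-m\psi(\ell_e)$, $\dot\ell_e=\xi_e^\parallel$, and $\ddot\ell_e=(\xi_e^\perp)^2/\ell_e$. Multiplying by $-\kappa/m$ and adding the derivatives of $U$ and of the linear load gives \eqref{eq:first} and \eqref{eq:second}. Comparing \eqref{eq:first} with \eqref{eq:law} gives $-\nabla U+u=-\nabla V$.
\end{proof}

The last lemma follows the arguments of \cite{haraux} and \cite{lee}. We include its proof because the damping depends on the state.

\begin{auxlemma}
\label{lem:converge}
Let $\alpha>0$. Let $W\in C^2(\Q_0)$ have compact sublevel sets and satisfy \eqref{eq:loj} at each critical point. Then every centered solution of
\[
\dot q=v,\qquad\dot v=-\nabla W(q)-D(q)v
\]
stays in $\Q_0$ for all $t\ge0$ and converges to an equilibrium $(\bar q,0)$. For almost every initial state, $\nabla^2W(\bar q)\succeq0$.
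\end{auxlemma}

\begin{proof}[Proof of Lemma~\ref{lem:converge}]
The energy is nonincreasing, so the solution is global and stays in a compact set. The sensing graph is connected throughout that set, so $D$ is uniformly positive definite there on centered velocities. Put
\[
\mathcal H=\tfrac12\|v\|^2+W+c_0\,v^\top\nabla W,\qquad y=\|v\|+\|\nabla W\| .
\]
For small $c_0>0$ there is $c_1>0$ with
\begin{align*}
\dot{\mathcal H}&=-v^\top Dv+c_0\big(v^\top\nabla^2Wv-\|\nabla W\|^2-v^\top D\nabla W\big)\\
&\le-c_1y^2 .
\end{align*}
Thus $\mathcal H$ decreases to a limit $\mathcal H_\infty$, and $y^2$ is integrable. As $y$ is Lipschitz in time, $y\to0$. The limit set of $q(t)$ is therefore a compact set of critical points on which $W=\mathcal H_\infty$.

Cover this set by finitely many neighborhoods on which \eqref{eq:loj} holds, and take a common exponent $\nu\in[1/2,1)$. For large $t$ we obtain $(\mathcal H-\mathcal H_\infty)^\nu\le c_2y$. If $\mathcal H$ reaches $\mathcal H_\infty$, the solution is at an equilibrium. Otherwise
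\[
-\frac{\mathrm d}{\mathrm dt}(\mathcal H-\mathcal H_\infty)^{1-\nu}\ge\frac{(1-\nu)c_1}{c_2}\,y .
\]
Hence $\|v\|$ is integrable, and $q(t)$ converges.

Now let $\bar q$ be a critical point at which $\nabla^2W$ has a negative eigenvalue. The least eigenvalue of the symmetric matrix $\lambda^2I+\lambda D(\bar q)+\nabla^2W(\bar q)$ is negative at $\lambda=0$ and positive for large $\lambda$. So this matrix is singular for some $\lambda>0$, and that $\lambda$ is an eigenvalue of the linearized dynamics.

The time-one map is a $C^1$ local diffeomorphism whose derivative at $(\bar q,0)$ has the eigenvalue $e^\lambda>1$. By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, this equilibrium has a neighborhood such that all states whose forward iterates stay in it lie on a submanifold of positive codimension. Countably many such neighborhoods cover all equilibria of this kind. A trajectory converging to one of them has an iterate on one of the corresponding submanifolds. Preimages of null sets under a $C^1$ local diffeomorphism are null, so these initial states form a null set.
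\end{proof}

\end{document}
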